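# A one-agent proof of fixed-time convergence for distributed convex optimization in multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Distributed algorithm; Convex optimization; Equality constraint; Fixed-time convergence; Multi-agent system

**Abstract.** This note gives a short proof of a theorem of Chen and Li: on a fixed, undirected and connected graph, their distributed algorithm minimizes a sum of strongly convex local costs, subject to a sum constraint, within a time independent of the initial state. At each instant, the proof keeps the contribution of only one agent to the decrease of the cost. A rescaled square root $r$ of the optimality gap then satisfies $\dot r\le-\kappa\varphi(r)$ while positive, where $\varphi$ is the algorithm's own nonlinearity and $\kappa>0$ is explicit. One integration completes the argument. No power-sum inequality or fixed-time Lyapunov theorem is needed. An exactly solvable example illustrates the resulting bound.

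## 1. Introduction

In distributed resource allocation, agents divide a fixed resource at minimum total cost while communicating only with their neighbors. Fixed-time algorithms are attractive for this task because their settling time can be bounded before the initial state is known. Chen and Li (2018) gave such an algorithm for strongly convex costs on an undirected connected graph.

Their analysis relies on two imported lemmas: a pair of power-sum inequalities (Zuo, 2015) and the fixed-time Lyapunov theorem of Polyakov (2012). Our detailed point of comparison is the version of this analysis written out by Tripathi, Jain, and Behera (2022), whose algorithm reduces to that of Chen and Li when transmission losses vanish. It computes the Hessian of the cost in auxiliary variables and expands the error in Laplacian eigenvectors to obtain a gradient inequality. It then differentiates the squared optimality gap, estimates two power sums separately, and matches the result to Polyakov's theorem.

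Shorter arguments are known for related systems. Garg and Panagou (2021) combine the Polyak–Łojasiewicz inequality (Polyak, 1963) with Polyakov's theorem. Their flow rescales the whole gradient by powers of its norm, and the direct adaptation to a componentwise protocol brings back the power sums. Polyakov's theorem can be replaced by separation of variables (Lu, Liu, & Chen, 2016; see also Garg, 2026). In their network applications, however, Lu et al. still add up the contributions of all agents, using a subadditivity-type condition on the nonlinearity.

This note simplifies the analysis in two respects. First, the contributions of the agents are never combined, because the largest one suffices. Second, the optimality gap is scaled so that its decay is governed by the protocol's nonlinearity itself. There is then no Lyapunov inequality to put into a standard form, and the exponents matter only for the convergence of one scalar integral.

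The individual devices are classical. Besides Polyak's inequality and separation of variables, we use the square root of the gap, as in Łojasiewicz's argument for gradient flows. We also select a largest coordinate, as in the analysis of greedy coordinate descent (see Karimi, Nutini, & Schmidt, 2016). The contribution is their combination into a direct proof of the Chen–Li theorem.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\mathbf 1$ is the all-ones vector, and $\bar v$ is the mean of the entries of $v\in\mathbb R^n$. For real $s$, put $\operatorname{sig}(s)^p=\operatorname{sign}(s)|s|^p$. Scalar functions act on vectors entrywise.

## 2. Preliminaries and problem formulation

### 2.1. Graph theory

Consider an undirected graph on $n\ge2$ agents, with weights $a_{ij}=a_{ji}>0$ on its edges and neighbor sets $N_i$. Its Laplacian is the symmetric matrix $L$ defined by $(Lv)_i=\sum_{j\in N_i}a_{ij}(v_i-v_j)$. If the graph is connected, the kernel of $L$ is spanned by $\mathbf 1$ and the remaining eigenvalues are positive. Writing $\lambda$ for the smallest of them, we have

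$$\|Lv\|\ge\lambda\|v-\bar v\mathbf 1\|,\qquad v\in\mathbb R^n. \tag{1}$$

### 2.2. A useful inequality

Let $C(x)=\sum_i C_i(x_i)$ with $C_i''\ge\sigma>0$. Taylor's formula for each summand gives

$$C(z)\ge C(x)+\nabla C(x)^T(z-x)+\frac\sigma2\|z-x\|^2,\qquad x,z\in\mathbb R^n. \tag{2}$$

### 2.3. Problem formulation

Agent $i$ holds a private cost $C_i:\mathbb R\to\mathbb R$ and an initial share $X_{i0}$ of the resource. The problem is

$$\text{minimize } C(x)=\sum_{i=1}^nC_i(x_i)\quad\text{subject to}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nX_{i0}. \tag{3}$$

The hypotheses are those of Chen and Li (2018).

**Assumption 1.** The communication graph is fixed, undirected and connected.

**Assumption 2.** There is a constant $\sigma>0$ such that $C_i''\ge\sigma$ for every $i$.

By (2), $C$ is coercive, so (3) has a minimizer $x^*$. The gradient at $x^*$ is orthogonal to all feasible directions, so (2) also gives

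$$C(x)-C(x^*)\ge\frac\sigma2\|x-x^*\|^2\quad\text{for every feasible }x. \tag{4}$$

In particular, $x^*$ is unique.

## 3. Main results

Fix $k_1,k_2>0$ and $0<\mu<1<\nu$, and let

$$\varphi(s)=k_1\operatorname{sig}(s)^\mu+k_2\operatorname{sig}(s)^\nu .$$

This function is continuous, odd and increasing. Keeping only its first term on $(0,1]$ and only its second on $[1,\infty)$ shows that

$$I:=\int_0^\infty\frac{ds}{\varphi(s)}\le\frac1{k_1(1-\mu)}+\frac1{k_2(\nu-1)}. \tag{5}$$

The algorithm of Chen and Li is

$$\dot y_i=-\varphi\Big(\sum_{j\in N_i}a_{ij}(\psi_j-\psi_i)\Big),\qquad x_i=\sum_{j\in N_i}a_{ij}(y_j-y_i)+X_{i0},\qquad\psi_i=C_i'(x_i).$$

With $X_0=[X_{10},\dots,X_{n0}]^T$, its vector form is

$$\dot y=\varphi(u),\qquad u=L\psi,\qquad\psi=\nabla C(x),\qquad x=X_0-Ly. \tag{6}$$

The right-hand side is continuous in $y$, so solutions exist locally by Peano's theorem. Their uniqueness is not needed.

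**Theorem 1** (Chen & Li, 2018). *Under Assumptions 1 and 2, algorithm (6) solves problem (3) in fixed time. Specifically, let $\kappa=\sigma\lambda^2/n$. For all $X_0$ and $y(0)$, every maximal solution exists and is feasible for all $t\ge0$, and*

$$x(t)=x^*\quad\text{for all }t\ge I/\kappa .$$

**Proof.** Since $\mathbf 1^TL=0$, the vector $x=X_0-Ly$ is always feasible. We may therefore define

$$r=\sqrt{2\kappa\,\big(C(x)-C(x^*)\big)} .$$

The error $d=x-x^*$ is orthogonal to $\mathbf 1$, so (1) gives $\psi^Td=(\psi-\bar\psi\mathbf 1)^Td\le\|u\|\|d\|/\lambda$. Applying (2) with $z=x^*$ and completing the square,

$$C(x)-C(x^*)\le\frac{\|u\|\|d\|}{\lambda}-\frac\sigma2\|d\|^2\le\frac{\|u\|^2}{2\sigma\lambda^2}. \tag{7}$$

This says that $r^2\le\frac1n\sum_ju_j^2$. Hence, at each instant, **some agent $i$ has $|u_i|\ge r$.**

Now differentiate the cost along (6). Each product $u_j\varphi(u_j)=|u_j|\varphi(|u_j|)$ is nonnegative, so we may discard all but that of agent $i$:

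$$\frac d{dt}\frac{r^2}{2\kappa}=-\psi^TL\varphi(u)=-\sum_{j=1}^nu_j\varphi(u_j)\le-r\varphi(r). \tag{8}$$

Thus $r$ never increases. By (4), $x$ stays bounded. So does $\dot y$, and the solution therefore exists for all $t\ge0$.

If $r(t)>0$, then $r>0$ on $[0,t]$, where (8) reads $\dot r\le-\kappa\varphi(r)$. Consequently,

$$\kappa t\le\int_0^t\frac{-\dot r(\tau)}{\varphi(r(\tau))}\,d\tau=\int_{r(t)}^{r(0)}\frac{ds}{\varphi(s)}<I. \tag{9}$$

For every $t\ge I/\kappa$ we must therefore have $r(t)=0$, that is, $x(t)=x^*$. ∎

**Remark 1.** Lyapunov stability of $x^*$ within the feasible set also follows, since (4) and (8) give $\frac\sigma2\|x(t)-x^*\|^2\le C(x(0))-C(x^*)$. By (5), any deadline $T>0$ is met by choosing

$$k_1\ge\frac{2}{\kappa T(1-\mu)},\qquad k_2\ge\frac{2}{\kappa T(\nu-1)}.$$

**Remark 2.** The proof never uses the formula for $\varphi$. It applies verbatim to every continuous, odd, nondecreasing $\varphi$ that is positive on $(0,\infty)$ and has $I<\infty$.

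Discarding agents affects only the size of the time bound. The following supplement, which Theorem 1 does not depend on, shows that the same calculation also recovers and improves the customary estimate.

**Proposition 1.** *Under Assumptions 1 and 2, let $k=\min\{k_1,k_2\}$ and $0<a\le b$. Every solution of (6), with the two-power function $\varphi$ above, satisfies $x(t)=x^*$ for*

$$t\ge\frac1{\sigma\lambda^2}\left[\frac{a^{1-\mu}}{k_1(1-\mu)}+\frac{\ln(b/a)}{k}+\frac{(\sqrt n/b)^{\nu-1}}{k_2(\nu-1)}\right]. \tag{10}$$

**Proof.** Put $\rho=\sqrt n\,r$, so that $\rho\le\|u\|$ by (7). For $u\ne0$, the sum in (8) is at least each of the following:

- $k_1\|u\|^{1+\mu}$, because $|u_j|^{1+\mu}\ge u_j^2\|u\|^{\mu-1}$;
- $k\|u\|^2$, because $\varphi(s)\ge ks$ for $s\ge0$;
- $k_2n^{(1-\nu)/2}\|u\|^{1+\nu}$, by convexity of $s\mapsto s^{(1+\nu)/2}$ applied to the numbers $u_j^2$.

Hence $\dot\rho\le-\sigma\lambda^2h(\rho)$ while $\rho>0$, where

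$$h(s)=\max\{k_1s^\mu,\ ks,\ k_2n^{(1-\nu)/2}s^\nu\}.$$

Integrate as in (9), using the three entries of the maximum on $(0,a]$, $[a,b]$ and $[b,\infty)$, respectively. ∎

**Remark 3.** For $a=b=2^{-1/4}\lambda\sqrt\sigma$, the bound (10) is one quarter of the lossless case of the estimate of Tripathi et al. (2022, Eq. (40)). For $a=1$ and $b=\sqrt n$, the bracket in (10) becomes

$$\frac1{k_1(1-\mu)}+\frac{\ln n}{2k}+\frac1{k_2(\nu-1)} .$$

Apart from its effect on $\lambda$, the number of agents thus enters only logarithmically.

## 4. Example

Take two agents joined by an edge of weight $w$, with $C_i(x_i)=\sigma x_i^2/2$ and $X_0=0$. Then $\lambda=2w$, $x^*=0$ and $x=[z,-z]^T$, where $z=w(y_2-y_1)$. Moreover, $u=[q,-q]^T$ with $q=\sigma\lambda z$, and (6) reduces to

$$\dot q=-\sigma\lambda^2\varphi(q).$$

The settling time is exactly

$$\frac1{\sigma\lambda^2}\int_0^{|q(0)|}\frac{ds}{\varphi(s)} .$$

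Its supremum over the initial states is $I/(\sigma\lambda^2)$, which is half the bound of Theorem 1, whatever the gains and exponents. The same computation shows that the condition $I<\infty$ in Remark 2 cannot be dropped.

## 5. Conclusion

For strongly convex costs on a fixed, undirected and connected graph, fixed-time convergence of the Chen–Li algorithm follows from one observation. Some agent always has a residual $|u_i|$ of at least $r$, and its contribution alone drives $r$ to zero within time $\kappa^{-1}\int_0^\infty ds/\varphi(s)$.

## References

Chen, G., & Li, Z. (2018). A fixed-time convergent algorithm for distributed convex optimization in multi-agent systems. *Automatica*. doi:10.1016/j.automatica.2018.05.032.

Garg, K. (2026). Equivalence of finite- and fixed-time stability to asymptotic stability. arXiv:2603.22802.

Garg, K., & Panagou, D. (2021). Fixed-time stable gradient flows: Applications to continuous-time optimization. *IEEE Transactions on Automatic Control*, 66(5), 2002–2015.

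Karimi, H., Nutini, J., & Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. In *Proceedings of ECML PKDD* (pp. 795–811).

Lu, W., Liu, X., & Chen, T. (2016). A note on finite-time and fixed-time stability. *Neural Networks*, 81, 11–15. Version cited: arXiv:1507.07160.

Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4), 864–878.

Polyakov, A. (2012). Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Transactions on Automatic Control*, 57(8), 2106–2110.

Tripathi, S., Jain, A., & Behera, A. K. (2022). A partially distributed fixed-time economic dispatch algorithm with Kron's modeled power transmission losses. arXiv:2201.09461.

Zuo, Z. (2015). Nonsingular fixed-time consensus tracking for second-order multi-agent networks. *Automatica*, 54, 305–309.
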